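# Minimax Optimal Constant Regret in Misspecified Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Fan, He and Gu (2024) showed that a $d$-dimensional linear MDP with horizon $H$, minimal gap $\Delta$ and misspecification $\zeta\le\tilde O(\Delta/(\sqrt dH^2))$ can be learned with regret $\tilde O(d^3H^5/\Delta)$ over infinitely many episodes. They asked for the optimal dependence on $d$ and $H$. We show that for $\Delta\le1$ the answer is $\tilde\Theta(d^2H^3/\Delta)$. Our algorithm, Bracket-LSVI, knows neither $\Delta$ nor $\zeta$ and tolerates the same misspecification up to logarithms. With high probability its regret is $\tilde O(d^2H^3/\Delta+d^2H^3)$, independently of the number of episodes. A polynomial-time version has regret $\tilde O(d^2H^3/\Delta+d^3H^3)$. We also prove that every algorithm can be forced to incur regret $\Omega(d^2H^3/\Delta)$, which closes the factor $d$ left open by Zhang, Zheng and Xue (2026).

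## 1 Introduction

When every suboptimal action loses at least $\Delta$, a reinforcement learning (RL) agent can hope to stop making mistakes altogether. Zhang et al. (2024) proved this for misspecified linear MDPs without any coverage assumption. Their regret bound $\tilde O(d^3H^5\Delta^{-1}\log(1/\delta))$ does not depend on the number of episodes $K$.

Zhang et al. (2026) later obtained expected regret $O\big((d^2H^3/\Delta+d^6H^5)\log^3(dHK)\big)$. That bound grows with $K$ and requires an exactly linear model. Its first term dominates only when $\Delta\le d^{-4}H^{-2}$. Their lower bound for general algorithms is linear in $d$. The following question therefore remains:

> *What is the smallest constant regret achievable in a linear MDP, and is it achievable under unknown misspecification?*

Our contributions are as follows.

- We prove the $K$-independent bound $\tilde O\big((d+\log(1/\delta))\,dH^3(\Delta^{-1}+1)\big)$. For $\Delta\le1$ it improves on Zhang et al. (2024) by a factor $dH^2$.
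- We give a polynomial-time version in which $\Delta^{-1}+1$ becomes $\Delta^{-1}+d$. Compared with Zhang et al. (2026), it removes $K$, allows misspecification, and lowers the additive term from $d^6H^5$ to $d^3H^3$.
- We prove a lower bound $\Omega(d^2H^3/\Delta)$ for all algorithms.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|z\|_U^2=z^\top Uz$. The map $\mathrm{clip}_h$ truncates to $[0,H-h+1]$. Logarithms are natural unless marked. The notation $O(\cdot)$ hides absolute constants. In our gap-dependent bounds, $\tilde O(\cdot)$ also hides powers of $\iota=\log(4dH^2/\Delta)$, and nothing involving $K$ or $\delta$.

## 2 Related Work

| Result | Misspecification | Free of $K$ | Regret, up to logarithms |
|---|---|---|---|
| He et al. (2021a) | no | no | $d^3H^5/\Delta$ |
| Zhang et al. (2024) | yes | yes | $d^3H^5/\Delta$ |
| Zhang et al. (2026) | no | no | $d^2H^3/\Delta+d^6H^5$ |
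| **Theorem 5.1**, polynomial time | yes | yes | $d^2H^3/\Delta+d^3H^3$ |
| **Theorem 5.1** | yes | yes | $d^2H^3/\Delta+d^2H^3$ |
| General lower bound, Zhang et al. (2026) | | | $dH^3/\Delta$ |
| Lower bound, **Theorem 5.2** | | | $d^2H^3/\Delta$ |

**Instance-dependent regret.** Papini et al. (2021) obtain constant regret under a diversity condition on the features. Analyzing a random suffix of each episode, as we do, comes from Dann et al. (2021) and Zhang et al. (2026). The latter paper also proves $\Omega(d^2H^3/\Delta)$ for a restricted class of algorithms with ellipsoidal bonuses. For linear bandits, $\Omega(d^2/\Delta)$ is proved in *Linear Contextual Bandits with Quasi-Optimism* (2026, Theorem 3). Our Theorem 5.2 is its counterpart for MDPs.

**Model misspecification.** Accuracy levels go back to Auer (2002) and Chu et al. (2011). Vial et al. (2022) and Zhang et al. (2024) use them against unknown misspecification. We discard uninformative samples as in Zhang et al. (2023). We let the level only decrease within an episode, as in He et al. (2021b).

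**Variance-weighted regression.** Our weights follow Zhou et al. (2021) and Zhou and Gu (2022). Splitting the regression target into $V^*$ and a small remainder follows Hu et al. (2022), He et al. (2023) and Agarwal et al. (2023). Zhao et al. (2026) give variance-dependent bounds in this setting. One of our subroutines extends the overly optimistic estimate of Agarwal et al. (2023) to a sequence of such estimates. The other uses parameter sets in the manner of Zanette et al. (2020).

## 3 Preliminaries

An episodic MDP has state space $\mathcal S$, finite action set $\mathcal A$, horizon $H$, rewards $r_h(s,a)\in[0,1]$ and kernels $\mathbb P_h$. For $f:\mathcal S\to\mathbb R$, let $\mathbb P_hf$ and $\mathbb V_hf$ be the conditional mean and variance of $f$ at the next state, and let $\mathbb B_hf=r_h+\mathbb P_hf$. The optimal values satisfy $Q_h^*=\mathbb B_hV_{h+1}^*$, $V_h^*=\max_aQ_h^*$ and $V^*_{H+1}=0$.

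The initial state $s_1^k$ of episode $k$ may depend arbitrarily on the past. Writing $V_1^{\pi^k}$ for the expected return of the policy executed in that episode,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$
As in Agarwal et al. (2023), a policy may use the history of the current episode. Ours remembers one integer.

**Assumption 3.1** (Jin et al., 2020). There are a known feature map $\phi$ with $\|\phi(s,a)\|_2\le1$, unknown vectors $\theta_h\in\mathbb R^d$ and unknown $\mathbb R^d$-valued measures $\mu_h$ such that, for all $h,s,a$,
$$\|\mathbb P_h(\cdot\mid s,a)-\langle\phi(s,a),\mu_h(\cdot)\rangle\|_{\rm TV}\le\zeta,\qquad|r_h(s,a)-\langle\phi(s,a),\theta_h\rangle|\le\zeta.$$
We use the usual normalization: $\|\theta_h\|_2\le\sqrt d$, and $\|\mu_h(B)\|_2\le\sqrt d$ for every measurable $B$.

For $f:\mathcal S\to[0,H]$, the vector $w=\int f\,d\mu_h$ therefore satisfies
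$$\|w\|_2\le H\sqrt d,\qquad|\mathbb P_hf-\langle\phi,w\rangle|\le2H\zeta.\tag{1}$$

**Definition 3.2.** Let $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. The minimal gap $\Delta$ is the infimum of the positive values of $\Delta_h(s,a)$. We assume $\Delta\in(0,H]$.

## 4 Proposed Algorithms

### 4.1 Main algorithm: Bracket-LSVI

The algorithm calls one of two subroutines. Put $\kappa=1$ for **Set** and $\kappa=d$ for **Ladder**. Let $C_0$ be a sufficiently large absolute constant, and define
$$\alpha=d+\log(1/\delta),\qquad J=2+\lceil\log_2(dH)\rceil,\qquad\varepsilon_l=H2^{-l},$$
$$\beta_l=C_0\max\{l,J\}^2,\qquad\eta_l=\frac{2^{-l}}{80Jl^2},\qquad l^\circ=\min\{l,J\}-1.$$

**Regression.** Some transitions are stored, each with a level label and a weight $\omega_h^i$. Let $\mathcal C_{h,l}^k$ be the set of episodes $i<k$ whose stage-$h$ transition was stored with label *at most* $l$. Write $\phi_h^i=\phi(s_h^i,a_h^i)$. For $l\ge1$, with sums over $i\in\mathcal C_{h,l}^k$, define
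$$U_{h,l}^k=\frac{I}{dH^2}+\sum_i\omega_h^i\phi_h^i(\phi_h^i)^\top,\qquad u_{h,l}^k=\|\phi\|_{(U_{h,l}^k)^{-1}},\qquad b_{h,l}^k=\beta_lu_{h,l}^k+\eta_l,$$
$$\hat r_{h,l}^k=\phi^\top(U_{h,l}^k)^{-1}\sum_i\omega_h^i\phi_h^ir_h^i,\qquad\hat{\mathbb P}_{h,l}^kf=\phi^\top(U_{h,l}^k)^{-1}\sum_i\omega_h^i\phi_h^if(s_{h+1}^i).$$
Here $u,b,\hat r,\hat{\mathbb P}f$ are functions of $(s,a)$ through $\phi$. Put $\hat{\mathbb B}f=\hat r+\hat{\mathbb P}f$. We omit indices that are clear from context.

**Brackets.** For each $k,h,l$, the subroutine supplies functions $\underline Q_{h,l},\overline Q_{h,l}$ with values in $[0,H-h+1]$. Put $\underline V=\max_a\underline Q$ and $\overline V=\max_a\overline Q$. The subroutine also supplies a family $\mathcal T_{h,l}$ of regression targets.

At level $0$ we set $\underline Q_{h,0}=0$ and $\overline Q_{h,0}=H-h+1$. At stage $H+1$ all values are zero and $\mathcal T_{H+1,l}=\{0\}$. By construction, $\overline Q$ will be nonincreasing in $l$ and $\underline Q$ nondecreasing. Hence the sets of plausible actions
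$$\mathcal A_{h,l}(s)=\{a:\overline Q_{h,l}(s,a)\ge\underline V_{h,l}(s)\}$$
shrink with $l$, starting from $\mathcal A_{h,0}(s)=\mathcal A$. Define the width
$$G_{h,l}(s)=\max_{a\in\mathcal A_{h,l}(s)}(\overline Q_{h,l}-\underline Q_{h,l})(s,a),$$
and set it to zero if $\mathcal A_{h,l}(s)$ is empty.

**Algorithm 1.** In episode $k$, set $\ell_0=1+\lfloor\log_2k\rfloor$. For $h=1,\dots,H$, observe $s_h$ and do the following.

1. Let $\ell_h$ be the smallest $l\in[\ell_{h-1}-1]$ with $G_{h,l}(s_h)>\varepsilon_l$. If there is none, let $\ell_h=\ell_{h-1}$. Write $l=\ell_h$.
2. Play an action $a_h$ maximizing $(2\overline Q_{h,l}-\underline Q_{h,l})(s_h,a)$ over $\mathcal A_{h,l}(s_h)$. If this set is empty, play any action in the last nonempty set $\mathcal A_{h,j}(s_h)$.
3. If $\beta_lu_{h,l}(s_h,a_h)>\eta_l$, store the transition with label $l$ and weight given by
$$\frac1{\omega_h^k}=\alpha\big(\hat v+4\kappa H(\varepsilon_{l^\circ}+b_{h,l})\big),\qquad\hat v=\sup_{f\in\mathcal T_{h+1,l}}\Big(\hat{\mathbb P}_{h,l}f^2-(\mathrm{clip}_1\hat{\mathbb P}_{h,l}f)^2\Big)_+.\tag{2}$$
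All terms are evaluated at $(s_h,a_h)$, and $\hat v=0$ if the family is empty.

### 4.2 Subroutines: Set and Ladder

Both subroutines run through $h$ downward and $l$ upward.

**Set.** Let $\mathcal W_{h,0}^k$ and $\mathcal W_{h,l}^0$ be the Euclidean ball of radius $2H\sqrt d$. Let $\mathcal W_{h,l}^k$ consist of those $w\in\mathcal W_{h,l-1}^k\cap\mathcal W_{h,l}^{k-1}$ for which some $f\in\mathcal T_{h+1,l}^k$ satisfies
$$|\langle\phi,w\rangle-\hat{\mathbb B}_{h,l}^kf|\le2b_{h,l}^k\quad\text{on }\mathcal S\times\mathcal A.$$
With $w$ ranging over $\mathcal W_{h,l}^k$, output
$$\overline Q_{h,l}^k=\mathrm{clip}_h\big(\sup_w\langle\phi,w\rangle+\eta_l\big),\qquad\underline Q_{h,l}^k=\mathrm{clip}_h\big(\inf_w\langle\phi,w\rangle-\eta_l\big),$$
and the family $\mathcal T_{h,l}^k$ of functions $s\mapsto\max_a\mathrm{clip}_h\langle\phi(s,a),w\rangle$. Here $\sup\varnothing=-\infty$ and $\inf\varnothing=+\infty$.

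**Ladder.** With $c_l=1+2(J-l)_+$, output $\mathcal T_{h,l}=\{\underline V_{h,l},\overline V_{h,l}\}$, where
$$\overline Q_{h,l}=\min\big\{\overline Q_{h,l-1},\ \mathrm{clip}_h(\hat{\mathbb B}_{h,l}\overline V_{h+1,l}+c_lb_{h,l})\big\},$$
$$\underline Q_{h,l}=\max\big\{\underline Q_{h,l-1},\ \mathrm{clip}_h(\hat{\mathbb B}_{h,l}\underline V_{h+1,l}-c_lb_{h,l})\big\}.$$
These functions are evaluated only at observed states and at levels $l\le\ell_0$. Episode $k$ therefore takes time polynomial in $d,H,|\mathcal A|$ and $k$.

## 5 Constant Regret Guarantee

**Theorem 5.1.** There are absolute constants $c,C>0$ with the following property. Let $0<\delta<1/2$, and suppose that Assumption 3.1 holds with
$$\zeta\le\frac{c\,\Delta}{\sqrt d\,H^2\,\iota^{7/2}}.$$
Then, with probability at least $1-2\delta$, Algorithm 1 satisfies for all $K$ simultaneously
$$\mathrm{Regret}(K)\le C\iota^9\,\big(d+\log(1/\delta)\big)\,dH^3\Big(\frac1\Delta+\kappa\Big),$$
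where $\kappa=1$ for Set and $\kappa=d$ for Ladder.

Since $\Delta\le H$, the bound for Ladder is always $\tilde O(d^3H^4\Delta^{-1}\log(1/\delta))$. Up to logarithms, it thus improves on Zhang et al. (2024) for every value of the gap.

**Theorem 5.2.** Let $d\ge50$, $H\ge4$ and $0<\Delta\le H/16$. There is $K_0=\Theta(d^2H^3/\Delta^2)$ such that the following holds for every algorithm. On some $d$-dimensional linear MDP with $\zeta=0$, a fixed initial state and all positive gaps in $[\Delta,4\Delta]$, with probability at least $3/4$,
$$\mathrm{Regret}(K)\ge K_0\Delta/2=\Omega(d^2H^3/\Delta)\qquad\text{for all }K\ge K_0.$$

**Remark 5.3.** In this parameter range and at constant confidence, Set is optimal up to logarithms for $\Delta\le1$. Ladder is optimal up to logarithms for $\Delta\le1/d$.

**Remark 5.4.** For $\Delta\le1$, Set with $\delta=1/K$ has expected regret $\tilde O((d+\log K)\,dH^3/\Delta)$. The first term matches Theorem 5.2. The second matches the lower bound $\Omega(dH^3\log K/\Delta)$ of Zhang et al. (2026, Theorem 3.3), which holds for $d\ge7$, $H\ge8$, $\Delta\le H/4$ and $K\ge(dH^3/\Delta^2)^2$.

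## 6 Technical Challenges and Highlight of Proof Techniques

### 6.1 Challenge 1. Keeping old variance weights valid

A weight is fixed when its sample is collected, but it must control the variance of every later target. He et al. (2023) ensure this by taking minima over past value functions, which enlarges the covering number and the additive term.

**Our approach: nested brackets.** In Set, later targets form a subset of earlier ones. In Ladder, the bonus multiplier drops by two per level up to level $J$, which absorbs the estimation errors of two adjacent levels. Each of these brackets therefore contains all *future* brackets of the next level, although no past value function is stored.

### 6.2 Challenge 2. Using levels that may be wrong

Misspecification corrupts the fine levels, and the learner does not know where this begins.

**Our approach: one potential across levels.** We analyze only levels up to $L\approx\log_2(H/\Delta)$, which is why $K$ never appears. A finer level can act only when level $L$ has certified that all plausible actions are optimal. Once a level $l\le L$ takes control, a single potential telescopes to the end of the episode. It bounds both the regret and the probability that control was taken. The total variance is then $O(H^2)$ times that probability, and the resulting inequality can be solved for the regret.

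### 6.3 Challenge 3. A quadratic lower bound with a large gap

On the usual hypercube instance, the minimal gap is $d$ times smaller than a typical gap. Well-separated actions avoid this loss but do not permit coordinatewise testing.

**Our approach: likelihood domination.** Online gradient descent (Zinkevich, 2003) yields one distribution that dominates the likelihoods of all candidate instances up to a controlled factor. This is an adaptive form of the redundancy method of Yang and Barron (1999).

## 7 Conclusions and Limitations

For $\Delta\le1$, the optimal constant regret in linear MDPs is $\tilde\Theta(d^2H^3/\Delta)$, and it is attainable under unknown misspecification.

**Limitations.** Set is not computationally efficient, and Ladder has an additive term $d^3H^3$. The hard instances have exponentially many actions. Our misspecification tolerance has the same polynomial order as that of Zhang et al. (2024) but more logarithmic factors. We do not know whether its dependence on $H$ is optimal.

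## A Constant Regret Guarantees for Bracket-LSVI

We state four lemmas and deduce Theorem 5.1. The lemmas are proved in Appendix B. The elementary facts (F1)–(F4) are collected in Appendix D.

Let $L$ be the smallest integer with $\varepsilon_L<\Delta/2$. Then $\varepsilon_L\ge\Delta/4$, and $J,L=O(\iota)$. Put
$$\rho_l=2\log(4dH^2\beta_l^2/\eta_l^2)=O(\max\{l,J\}+\log C_0),\qquad M_l=3d\rho_l\beta_l^2/\eta_l^2.$$
We have $\eta_L\ge\Delta/(320HJL^2)$. For small enough $c$, the hypothesis on $\zeta$ thus gives $8H\zeta\sqrt{3d\rho_L}\le\eta_L$. Consequently,
$$2H\zeta\sqrt{M_l}\le\beta_l/4,\qquad8H\zeta\le\eta_l\qquad\text{for all }l\in[L].\tag{3}$$

### A.1 Size of the data sets

The *leverage* of a transition stored with label $l$ is $x_h^k=\omega_h^k\,u_{h,l}^k(s_h^k,a_h^k)^2$.

**Lemma A.1.** Deterministically, every leverage is at most $\sqrt d/\alpha\le1$. For each $h$ and $l$, the leverages with label $l$ sum to at most $2d\rho_l$, and the weights with label at most $l$ sum to at most $M_l$.

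### A.2 Concentration and validity of the brackets

Call episode $k$ *sound* if the following hold on $\mathcal S\times\mathcal A$ for all $h\in[H]$ and $l\in[L]$, with $b=b_{h,l}^k$.

- **(S1)** $|\hat r_{h,l}-r_h|\le b/2$. For all $f\in\mathcal T_{h+1,l}$, both $|\hat{\mathbb P}_{h,l}f-\mathbb P_hf|\le b/2$ and $|\hat{\mathbb P}_{h,l}f^2-\mathbb P_hf^2|\le Hb$.
- **(S2)** $\underline Q_{h,l}\le Q_h^*\le\overline Q_{h,l}$.
- **(S3)** $\overline Q_{h,l}\le\mathbb B_h\overline V_{h+1,l}+2Jb$ and $\underline Q_{h,l}\ge\mathbb B_h\underline V_{h+1,l}-2Jb$.

Soundness is determined before the episode starts. Under (S2), $\mathcal A_{h,l}(s)$ contains all optimal actions. Under (S1), for a nonempty target family, the estimate in (2) satisfies
$$\Big|\hat v-\sup_{f\in\mathcal T_{h+1,l}}\mathbb V_hf\Big|\le2Hb.\tag{4}$$

Let $\Psi$ consist of the maps $v\mapsto v$ and $v\mapsto v^2/(2H)$. Both are $1$-Lipschitz maps of $[0,H]$ into itself.

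**Lemma A.2.** On an event $\mathcal E$ of probability at least $1-\delta$, the following holds for all $k,h$, all $l\in[L]$ and all $f\in\mathcal T_{h+1,l}^k$. Suppose that for every $i\in\mathcal C_{h,l}^k$ and $\psi\in\Psi$, at $(s_h^i,a_h^i)$,
$$\alpha\,\omega_h^i\,\mathbb V_hV_{h+1}^*\le1,\qquad\alpha\kappa\,\omega_h^i\,\mathbb V_h(\psi\circ f-\psi\circ V_{h+1}^*)\le4.\tag{5}$$
Then the inequalities in (S1) hold for this $k,h,l,f$.

**Lemma A.3.** On $\mathcal E$, every episode is sound, for either subroutine.

### A.3 From one episode to constant regret

Let $\mathbb E_k$ denote expectation given the earlier episodes and $s_1^k$. Let $Z_k$ be the total leverage stored in episode $k$ with labels at most $L$.

**Lemma A.4.** If $k\ge2^L$ and episode $k$ is sound, then
$$V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\le2^{15}J^2\beta_L^2\,\alpha H^2(\Delta^{-1}+\kappa L)\,\mathbb E_kZ_k.$$

**Proof of Theorem 5.1.** Lemma A.1 gives $Z_k\le H\sqrt d/\alpha$ and $\sum_kZ_k\le2dHL\rho_L$. By (F2) and $\alpha\ge\log(1/\delta)$, with probability at least $1-\delta$,
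$$\sum_{k=1}^\infty\mathbb E_kZ_k\le4dHL\rho_L+2H\sqrt d=O(dH\iota^2).$$
The episodes $k<2^L$ contribute at most $H2^L\le4H^2/\Delta$ to the regret. On $\mathcal E$, Lemmas A.3 and A.4 apply to all other episodes. Summing over them and using $J^2\beta_L^2L=O(\iota^7)$ proves the theorem. ∎

## B Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

Since $b\ge u$, definition (2) gives, for every stored transition,
$$4\alpha\kappa H\,\omega u\le1.\tag{6}$$
Together with $u\le H\sqrt d$, this bounds the leverage by $\sqrt d/\alpha\le1$.

Fix $k,h,l$, and let $m$ be the total weight in $\mathcal C_{h,l}^k$. A transition with label $j\le l$ and leverage $x$ multiplies $\det U_{h,j}$ by $1+x\ge e^{x/2}$. By the trace bound on the determinant, the leverages with label $j$ sum to at most
$$2\log\det(dH^2U_{h,l}^k)\le2d\log(1+H^2m).$$
The storage rule gives $\omega\le x\beta_j^2/\eta_j^2$, and $\beta_j/\eta_j\le2^{j-l}\beta_l/\eta_l$. Summing over $j\le l$ yields
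$$m\le3d(\beta_l/\eta_l)^2\log(1+H^2m).$$
Using $\log(1+y)\le\sqrt y$, we obtain $H^2m\le(3dH^2\beta_l^2/\eta_l^2)^2$. Hence $\log(1+H^2m)\le\rho_l$, and the two remaining claims follow. ∎

### B.2 Proof of Lemma A.2

Fix $h,l$. Write $V^*=V_{h+1}^*$, $U=U_{h,l}^k$, $\omega_i=\omega_h^i$ and $\phi_i=\phi_h^i$. Let $u_i,b_i$ be the values of $u,b$ when sample $i$ was stored. Define
$$Y(g)=\sum_{i\in\mathcal C_{h,l}^k}\omega_i\phi_i\big(g(s_{h+1}^i)-\mathbb P_hg(s_h^i,a_h^i)\big).$$

**Nets.** Put $\nu=M_l^{-1/2}\le\eta_l$. The possible targets at stage $h+1$ and level $l$ have a deterministic $\nu$-net $\mathcal N$ in the supremum norm, consisting of $[0,H]$-valued functions, with
$$\log|\mathcal N|=O(\kappa ld\rho_l).$$
For Set, this holds because a target is $1$-Lipschitz in one vector of norm at most $2H\sqrt d$. For Ladder, a target is determined by $l$ regression vectors and $l$ matrices $U_{h+1,j}^{-1/2}$. The vectors have norm at most $2dH^3M_l$ by Lemma A.1, and the matrices have operator norm at most $H\sqrt d$. Perturbing each by at most $t$ changes the target by at most $(1+2J\beta_l)t$, so the volumetric bound applies.

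Let $\mathcal Z$ be a Euclidean net of the ball of radius $H\sqrt d$, at scale $\frac14(1+M_l)^{-1/2}$, with $\log|\mathcal Z|=O(d\rho_l)$. For $y\ne0$, approximate $\frac34U^{-1}y/\|y\|_{U^{-1}}$ by a point $z\in\mathcal Z$. Since $\|U\|\le1+M_l$, this point satisfies
$$\|z\|_U\le1,\qquad\langle z,y\rangle\ge\tfrac12\|y\|_{U^{-1}}.\tag{7}$$

**The event.** Fix $z\in\mathcal Z$, $g:\mathcal S\to[-H,H]$ and $0<t\le\alpha\kappa$. Let
$$\xi_i=t\,\omega_i\langle z,\phi_i\rangle\big(g(s_{h+1}^i)-\mathbb P_hg(s_h^i,a_h^i)\big)$$
if sample $i$ is stored with label at most $l$ and $|\langle z,\phi_i\rangle|\le u_i$. Otherwise let $\xi_i=0$. These conditions and $\omega_i$ are determined before $s_{h+1}^i$ is drawn. Thus the $\xi_i$ are martingale differences, and $|\xi_i|\le1$ by (6).

Put $\delta_l=\delta/(8Hl^2|\mathcal Z|)$. Apply (F1) for all $z\in\mathcal Z$, $\psi\in\Psi$ and $f'\in\mathcal N$, with
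$$(g,t,\delta')=(\psi\circ V^*,\ \alpha,\ \delta_l)\quad\text{and}\quad(g,t,\delta')=(\psi\circ f'-\psi\circ V^*,\ \alpha\kappa,\ \delta_l/|\mathcal N|).$$
Let $\mathcal E$ be the event that all these inequalities hold, for all $h$ and all $l\ge1$. Its failure probability is at most $\sum_l\delta/(2l^2)\le\delta$. In both cases $t^{-1}\log(1/\delta')=O(l\rho_l)$.

**The noise.** Take $z$ from (7) with $y=Y(g)$. The matrix $U$ dominates the matrix defining $u_i$, so $|\langle z,\phi_i\rangle|\le u_i$ for every $i\in\mathcal C_{h,l}^k$. Also $\sum_i\omega_i\langle z,\phi_i\rangle^2\le1$. On $\mathcal E$, for each pair $(g,t)$ above, we get
$$\|Y(g)\|_{U^{-1}}\le2\max_i\,t\omega_i\mathbb V_hg(s_h^i,a_h^i)+O(l\rho_l).$$

For $g=\psi\circ V^*$, the maximum is at most $1$ by (5) and (F4).

Next choose $f'\in\mathcal N$ within $\nu$ of $f$, and let $g=\psi\circ f'-\psi\circ V^*$. Then $\mathbb V_hg\le2\mathbb V_h(\psi\circ f-\psi\circ V^*)+2\nu^2$. Since $\nu^2\le\eta_l\le b_i$, (2) and (5) bound the maximum by $10$.

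Finally, (F3) gives $\|Y(\psi\circ f-\psi\circ f')\|_{U^{-1}}\le2\nu\sqrt{M_l}=2$. Adding the three terms shows that $\|Y(\psi\circ f)\|_{U^{-1}}=O(l\rho_l)$.

**The regression error.** Let $\hat w$ be the regression vector for the target $\psi\circ f$, and let $w$ be its vector from (1). Then
$$U(\hat w-w)=-\frac{w}{dH^2}+Y(\psi\circ f)+\sum_i\omega_i\phi_ie_i,\qquad|e_i|\le2H\zeta.$$
By (1), (F3), Lemma A.1 and (3),
$$\|\hat w-w\|_U\le1+O(l\rho_l)+\beta_l/4\le\beta_l/2.$$
The last step holds for a large absolute $C_0$, because $l\rho_l=O(\max\{l,J\}^2\log C_0)$. The prediction error is therefore at most $\beta_lu/2+2H\zeta\le b/2$. The two choices of $\psi$ give the claims for $f$ and $f^2$. The same calculation, with $w=\theta_h$ and no noise term, gives the claim for the reward. ∎

### B.3 Proof of Lemma A.3

We use induction on $k$, then on $h$ downward, then on $l\le L$ upward. At each step we first verify (5), so that Lemma A.2 gives (S1).

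**Set.** Let $w_h^*=\theta_h+\int V_{h+1}^*d\mu_h$. Then $\|w_h^*\|_2\le2H\sqrt d$ and $|\langle\phi,w_h^*\rangle-Q_h^*|\le3H\zeta$. Let $f_h^*$ be the target defined by $w_h^*$, with $f_{H+1}^*=0$. It satisfies $\|f_h^*-V_h^*\|_\infty\le3H\zeta$. We add the claim $w_h^*\in\mathcal W_{h,l}^k$ to the induction.

Take $f\in\mathcal T_{h+1,l}^k$ and a sample $i\in\mathcal C_{h,l}^k$ with label $j$. The families are nested, so both $f$ and $f_{h+1}^*$ belong to $\mathcal T_{h+1,j}^i$. By (4) for episode $i$, together with (F4) and (3), at this sample we have
$$\max\{\mathbb V_hf,\ \mathbb V_hV_{h+1}^*\}\le\hat v+4Hb_{h,j}^i\le\frac1{\alpha\omega_h^i}.$$
Since $\mathbb V_h(\psi\circ f-\psi\circ V_{h+1}^*)\le2\mathbb V_hf+2\mathbb V_hV_{h+1}^*$, this proves (5), and hence (S1).

It follows that $|\langle\phi,w_h^*\rangle-\hat{\mathbb B}f_{h+1}^*|\le6H\zeta+b\le2b$. Thus $w_h^*\in\mathcal W_{h,l}^k$, and (S2) holds because $3H\zeta\le\eta_l$.

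Every $w\in\mathcal W_{h,l}^k$ satisfies $|\langle\phi,w\rangle-\mathbb B_hf|\le3b$ for some $f$ between $\underline V_{h+1,l}$ and $\overline V_{h+1,l}$. Since $3b+\eta_l\le4b\le2Jb$, (S3) follows.

**Ladder.** We add two claims to the induction:
$$\underline Q_{h,l}^k\le\mathbb B_h\underline V_{h+1,l}^k\le Q_h^*\le\mathbb B_h\overline V_{h+1,l}^k\le\overline Q_{h,l}^k,\tag{8}$$
$$\underline Q_{h,l-1}^i\le\underline Q_{h,l}^k\le\overline Q_{h,l}^k\le\overline Q_{h,l-1}^i\qquad\text{for }i\le k,\ \text{if }l\le J.\tag{9}$$
Claim (8) holds trivially at level $0$.

*Proof of (S1).* Take $f\in\mathcal T_{h+1,l}^k$ and a sample $i\in\mathcal C_{h,l}^k$ with label $j$. Since $j^\circ<j$, step 1 of the algorithm gives $G_{h,j^\circ}^i(s_h^i)\le\varepsilon_{j^\circ}$; this is trivial if $j^\circ=0$. The action $a_h^i$ is plausible at level $j$, and hence at level $j^\circ$. By (8) for episode $i$,
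$$\mathbb P_h\big(\overline V_{h+1,j^\circ}^i-\underline V_{h+1,j^\circ}^i\big)(s_h^i,a_h^i)\le\varepsilon_{j^\circ}.$$
The bracket in this display contains $V_{h+1}^*$ and $\overline V_{h+1,j}^i$. It also contains $f$, by monotonicity in the level and by (9) at stage $h+1$ and level $j^\circ+1\le\min\{l,J\}$. At this sample, (4) and (F4) therefore give
$$\mathbb V_hV_{h+1}^*\le\hat v+2Hb_{h,j}^i+2H\varepsilon_{j^\circ},$$
and moreover
$$\mathbb V_h(\psi\circ f-\psi\circ V_{h+1}^*)\le H\,\mathbb P_h|f-V_{h+1}^*|\le H\varepsilon_{j^\circ}.$$
By (2), these imply (5), and hence (S1).

*Proof of (8), (S2) and (S3).* By (S1),
$$\mathbb B_h\overline V_{h+1,l}+(c_l-1)b\le\hat{\mathbb B}_{h,l}\overline V_{h+1,l}+c_lb\le\mathbb B_h\overline V_{h+1,l}+(c_l+1)b.\tag{10}$$
Also $\overline Q_{h,l-1}\ge\mathbb B_h\overline V_{h+1,l-1}\ge\mathbb B_h\overline V_{h+1,l}$, and the last function takes values in $[0,H-h+1]$. Since $c_l\ge1$, this gives $\overline Q_{h,l}\ge\mathbb B_h\overline V_{h+1,l}\ge Q_h^*$. Since $c_l+1\le2J$, it also gives the upper half of (S3). The lower halves are symmetric.

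*Proof of (9).* The case $l=1$ is trivial. For $2\le l\le J$, we have $U_{h,l}^k\succeq U_{h,l-1}^i$, $\beta_l=\beta_{l-1}$ and $\eta_l\le\eta_{l-1}$. Hence $b_{h,l}^k\le b_{h,l-1}^i$. Using (10) twice, (9) at stage $h+1$, and $c_l+1=c_{l-1}-1$,
$$\begin{aligned}\hat{\mathbb B}_{h,l}^k\overline V_{h+1,l}^k+c_lb_{h,l}^k&\le\mathbb B_h\overline V_{h+1,l-1}^i+(c_{l-1}-1)b_{h,l-1}^i\\&\le\hat{\mathbb B}_{h,l-1}^i\overline V_{h+1,l-1}^i+c_{l-1}b_{h,l-1}^i.\end{aligned}$$
In addition, $\overline Q_{h,l}^k\le\overline Q_{h,l-1}^k\le\overline Q_{h,l-2}^i$ by (9) at level $l-1$. So $\overline Q_{h,l}^k$ is at most both terms of the minimum defining $\overline Q_{h,l-1}^i$. The lower bracket is symmetric. ∎

### B.4 Proof of Lemma A.4

We drop the index $k$. Since $k\ge2^L$, we have $\ell_0>L$. Call step $h$ *active* if $\ell_h\le L$. The active steps form a suffix of the episode. Put
$$b_h=b_{h,\ell_h}(s_h,a_h),\qquad\Gamma=\mathbb E\sum_{h\text{ active}}b_h<\infty.$$

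**Step 1: inactive steps are optimal.** If $\ell_h>L$, then $G_{h,L}(s_h)\le\varepsilon_L$. The plausible sets are nested and $\mathcal A_{h,L}(s_h)$ is nonempty, so it contains $a_h$. It also contains a maximizer of $\overline Q_{h,L}(s_h,\cdot)$, which gives $\overline V-\underline V\le G$ at level $L$. At that level,
$$\Delta_h(s_h,a_h)\le(\overline V-\underline V)(s_h)+(\overline Q-\underline Q)(s_h,a_h)\le2\varepsilon_L<\Delta.$$
Hence this gap is zero.

**Step 2: a potential.** For $l\in[L]$, let $\Phi_{H+1,l}=0$ and
$$\Phi_{h,l}(s)=\max_{a\in\mathcal A_{h,l}(s)}(2\overline Q_{h,l}-\underline Q_{h,l})(s,a)-V_h^*(s).$$
This is nonincreasing in $l$. Testing a maximizer of $\overline Q$ gives $\Phi\ge2\overline V-\underline V-V^*$. Testing the widest plausible action gives $\Phi\ge\underline V+G-V^*$. Using $\overline V\ge V^*$, and averaging the two bounds for the last claim, we obtain
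$$\Phi\ge2\overline V-\underline V-V^*\ge\overline V-\underline V\ge0,\qquad\Phi\ge G/2.\tag{11}$$

At an active step with $\ell_h=l$, the action rule, (S3) and (11) give
$$\Phi_{h,l}(s_h)+\Delta_h(s_h,a_h)=(2\overline Q_{h,l}-\underline Q_{h,l}-Q_h^*)(s_h,a_h)\le\mathbb P_h\Phi_{h+1,l}(s_h,a_h)+6Jb_h.$$
Since $\ell_{h+1}\le l$, we have $\Phi_{h+1,l}\le\Phi_{h+1,\ell_{h+1}}$, so these inequalities telescope. For any stopping time $\tau$ that is an active step whenever $\tau\le H$,
$$\mathbb E\Big[\mathbf 1\{\tau\le H\}\Big(\Phi_{\tau,\ell_\tau}(s_\tau)+\sum_{h\ge\tau}\Delta_h(s_h,a_h)\Big)\Big]\le6J\Gamma.\tag{12}$$

For $l\in[L]$, let $\tau_l$ be the first step with $\ell_h\le l$, and let $p_l=\Pr(\tau_l\le H)$. The level drops at $\tau_l$, so the width of the selected level there exceeds $\varepsilon_l$. The regret of any policy equals its expected sum of gaps. Step 1, (11) and (12) therefore give
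$$V_1^*(s_1)-V_1^\pi(s_1)\le6J\Gamma,\qquad p_l\le12J\Gamma/\varepsilon_l.\tag{13}$$

**Step 3: the total variance.** Every target at level $l$ lies between $\underline V_{h+1,l}$ and $\overline V_{h+1,l}$, and so does $V_{h+1}^*$. By (2), (4) and (F4), a stored active step with $\ell_h=l$ satisfies
$$\frac1{\alpha\omega_h}\le\mathbb V_hV_{h+1}^*+2H\,\mathbb P_h(\overline V_{h+1,l}-\underline V_{h+1,l})+4\kappa H\varepsilon_{l^\circ}+6\kappa Hb_h.$$
We bound the expected sum of each term over the active steps.

For the first term, shift the index of the second moments and use $V_h^*(s_h)\ge\mathbb P_hV_{h+1}^*(s_h,a_h)$:
$$\begin{aligned}\mathbb E\sum_{h\ge\tau_L}\mathbb V_hV_{h+1}^*&\le\mathbb E\sum_{h\ge\tau_L}\big(V_h^*(s_h)^2-(\mathbb P_hV_{h+1}^*)^2\big)\\&\le2H\,\mathbb E\sum_{h\ge\tau_L}\big(V_h^*(s_h)-\mathbb P_hV_{h+1}^*\big)\le2H^2p_L.\end{aligned}$$

For the second term, fix $h<H$. Apply (11) and (12) with $\tau=h+1$ if step $h$ is active, and $\tau=\infty$ otherwise. Summing over $h$ gives at most $12JH^2\Gamma$.

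For the third term, $\varepsilon_{l^\circ}\le2\varepsilon_l+1/d$, and level $l$ is used for at most $Hp_l$ steps in expectation. By (13) and $\kappa\le d$, the contribution is at most $96\kappa JLH^2\Gamma+4H^2p_L$.

The fourth term contributes $6\kappa H\Gamma$. Since $p_L\le48J\Gamma/\Delta$, we conclude that
$$\mathbb E\sum_{h\text{ active, stored}}\frac1{\omega_h}\le\alpha H^2(6p_L+114\kappa JL\Gamma)\le288\,\alpha JH^2(\Delta^{-1}+\kappa L)\,\Gamma.\tag{14}$$

**Step 4: solving for $\Gamma$.** An active step that is not stored has $b_h\le2\eta_{\ell_h}$. By (13), such steps contribute to $\Gamma$ at most
$$\sum_{l\le L}2\eta_lHp_l\le\frac{24}{80}\,\Gamma\sum_{l\ge1}l^{-2}\le\frac\Gamma2.$$
A stored active step has $b_h\le2\beta_L\sqrt{x_h/\omega_h}$. The Cauchy–Schwarz inequality then gives
$$\Gamma^2\le16\beta_L^2\;\mathbb EZ_k\cdot\mathbb E\sum_{h\text{ active, stored}}\frac1{\omega_h}.$$
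Substituting (14) yields $\Gamma\le4608\,\beta_L^2\alpha JH^2(\Delta^{-1}+\kappa L)\,\mathbb EZ_k$. The first inequality in (13) finishes the proof. ∎

## C Proof of Theorem 5.2

Let $n=d-4\ge46$. Choose a maximal set $\mathcal A\subset\{\pm n^{-1/2}\}^n$ whose distinct elements have inner product at most $1/2$. By Hoeffding's inequality, each element excludes at most a fraction $e^{-n/8}$ of the cube. Hence $|\mathcal A|\ge e^{n/8}$.

**Lemma C.1.** Let $0<\gamma\le1/4$, and let $v$ be uniform on $\mathcal A$. A learner makes $T$ adaptive queries $a_t\in\mathcal A$ and observes signs $y_t$ with $\Pr(y_t=y\mid\text{past},a_t,v)=\frac12+\gamma y\langle a_t,v\rangle$. If it then outputs a distribution $\hat\pi$ on $\mathcal A$, we have $\mathbb E\hat\pi(v)\le e^{4\gamma\sqrt T}/|\mathcal A|$.

*Proof.* Condition on the learner's internal randomness. The losses
$$g_t(z)=-\log\big(\tfrac12+\gamma y_t\langle a_t,z\rangle\big)$$
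are convex on the unit ball, with gradients of norm at most $4\gamma$. Let $z_1=0$, and let $z_{t+1}$ be the projection of $z_t-\lambda\nabla g_t(z_t)$ onto the ball. For every $v\in\mathcal A$,
$$g_t(z_t)-g_t(v)\le\frac{\|z_t-v\|_2^2-\|z_{t+1}-v\|_2^2}{2\lambda}+8\lambda\gamma^2.$$
With $\lambda=1/(4\gamma\sqrt T)$, the sum over $t$ is at most $4\gamma\sqrt T$, for every sign sequence.

Both $z_t$ and $a_t$ depend only on earlier signs. Thus $q(y_{1:T})=\prod_te^{-g_t(z_t)}$ is a probability distribution that does not depend on $v$. The law $P_v$ of the signs satisfies $P_v\le e^{4\gamma\sqrt T}q$ pointwise. Therefore
$$\sum_v\mathbb E_{P_v}\hat\pi(v)\le e^{4\gamma\sqrt T}\,\mathbb E_q\sum_v\hat\pi(v)=e^{4\gamma\sqrt T}.\qquad∎$$

**The instances.** We use a waiting state, in the spirit of Domingues et al. (2021). Put
$$m=\lfloor H/2\rfloor-1,\qquad R=H-m-1=\lceil H/2\rceil,\qquad\gamma=2\Delta/R\le1/4.$$
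The action set is $\mathcal A$, and there are four states.

- The initial state $\mathsf w$ moves to $\mathsf c$ with probability $q_h$ and otherwise stays. Here $q_h=1/(m-h+1)$ for $h\le m$, and $q_h=0$ afterwards. Thus $\mathsf c$ is reached once, at a uniform stage in $\{2,\dots,m+1\}$.
- From $\mathsf c$ at stage $h$, action $a$ leads to $\mathsf g$ with probability $\frac12+\gamma\langle a,v_h\rangle$ and otherwise to $\mathsf b$. We take $v_h\in\mathcal A$ for $2\le h\le m+1$, and $v_h=0$ at other stages.
- The states $\mathsf g$ and $\mathsf b$ are absorbing. The reward is $1$ in $\mathsf g$ at stages $h\ge m+2$, and $0$ otherwise.

The only positive gaps are $\gamma R(1-\langle a,v_h\rangle)\in[\Delta,4\Delta]$, at state $\mathsf c$ with $2\le h\le m+1$ and $a\ne v_h$.

To check linearity, write $\mathbb R^d=\mathbb R^4\oplus\mathbb R^n$. Give $\mathsf w,\mathsf g,\mathsf b$ the features $e_1,e_2,e_3$, and let $\phi(\mathsf c,a)=(e_4+a)/\sqrt2$. Set $\theta_h=\mathbf 1\{h\ge m+2\}e_2$ and
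$$\mu_h(\mathsf w)=(1-q_h)e_1,\qquad\mu_h(\mathsf c)=q_he_1,$$
$$\mu_h(\mathsf g)=e_2+\sqrt2\,(e_4/2+\gamma v_h),\qquad\mu_h(\mathsf b)=e_3+\sqrt2\,(e_4/2-\gamma v_h).$$
Then $\|\mu_h(B)\|_2^2\le6\le d$ for every $B$, so Assumption 3.1 holds with $\zeta=0$.

**Proof of Theorem 5.2.** Draw $v_2,\dots,v_{m+1}$ independently and uniformly from $\mathcal A$. Put
$$T=\lfloor(n/(64\gamma))^2\rfloor\ge8,\qquad K_0=\lceil mT/16\rceil=\Theta(d^2H^3/\Delta^2).$$
Let $\pi_h^k$ be the distribution of the action taken in episode $k$, given the earlier episodes and given that $\mathsf c$ is reached at stage $h$.

Fix $k\le K_0$ and $h\in\{2,\dots,m+1\}$. The number of visits to $\mathsf c$ at stage $h$ before episode $k$ has mean $(k-1)/m\le T/16$. It therefore exceeds $T$ with probability at most $1/16$.

A learner in Lemma C.1 with hidden vector $v_h$ can draw the other vectors itself and simulate the first $k-1$ episodes, using one query per such visit. It outputs $\pi_h^k$ unless it runs out of queries. Hence
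$$\mathbb E\,\pi_h^k(v_h)\le\frac1{16}+e^{n/16-n/8}\le\frac18.$$

By Markov's inequality, with probability at least $3/4$ the average of $\pi_h^k(v_h)$ over these $k$ and $h$ is at most $1/2$. On that event,
$$\mathrm{Regret}(K_0)\ge\frac\Delta m\sum_{k\le K_0}\sum_{h=2}^{m+1}\big(1-\pi_h^k(v_h)\big)\ge\frac{K_0\Delta}2.$$
Some fixed choice of $(v_h)$ attains at least this probability. Since regret is nondecreasing in $K$, the theorem follows. ∎

## D Auxiliary Lemmas

**(F1)** Let $\xi_i$ be martingale differences with $|\xi_i|\le1$. With probability at least $1-\delta'$, for all $N$,
$$\sum_{i\le N}\xi_i\le\sum_{i\le N}\mathbb E[\xi_i^2\mid\text{past}]+\log(1/\delta').$$

**(F2)** Let $Z_i\in[0,R]$ be adapted. With probability at least $1-\delta'$, for all $N$,
$$\sum_{i\le N}\mathbb E[Z_i\mid\text{past}]\le2\sum_{i\le N}Z_i+2R\log(1/\delta').$$

Both follow from Ville's inequality for nonnegative supermartingales. The first uses $e^x\le1+x+x^2$ on $[-1,1]$, and the second uses $e^{-x}\le1-x/2$ on $[0,1]$.

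**(F3)** If $U$ is positive definite, $\omega_i\ge0$ and $U\succeq\sum_i\omega_i\phi_i\phi_i^\top$, then $\|\sum_i\omega_i\phi_iy_i\|_{U^{-1}}^2\le\sum_i\omega_iy_i^2$. To see this, pair the sum with any $z$ satisfying $\|z\|_U\le1$ and apply Cauchy–Schwarz.

**(F4)** For $[0,H]$-valued $f$ and $g$,
$$|\mathbb V_hf-\mathbb V_hg|=|\mathrm{Cov}(f-g,f+g)|\le2H\,\mathbb P_h|f-g|.$$
Composition with a $1$-Lipschitz map does not increase variance, since $\mathrm{Var}\,X=\frac12\mathbb E(X-X')^2$ for an independent copy $X'$.
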